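# When Is the Velocity of the Decoding Wave Universal? Spatially Coupled Regular LDPC Codes of Large Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spatially coupled regular low-density parity-check codes of large degree approach capacity on every binary memoryless symmetric channel. We ask whether the velocity of their decoding wave is universal as well, that is, whether it depends on the channel only through its entropy $h$. We answer this for density evolution in the continuum limit, with a log-concave coupling window and variable degree $\ell\to\infty$ at fixed rate $R<1-h$. The velocity is universal at all rates if and only if an explicit scale $\sigma$, attached to the left edge of the window, varies slowly. This holds for exponential, Gaussian and bump windows, and fails for the uniform window. When it holds, the velocity is asymptotic to $\sigma(1/\ell)\ln\frac{1-R}{h}$. No traveling-wave ansatz is assumed. We also find the order of the best velocity over all windows of unit width. For fixed $h$, large $\ell$ and a gap to capacity $\delta$ between $e^{-c\ell}$ and $\ell^{-1/4}$, it is $\Theta(\delta)$, whereas the uniform window achieves only $\Theta(\delta/\ell)$.

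## I. Introduction

Spatially coupled low-density parity-check (LDPC) codes go back to Felström and Zigangirov [1]. Under belief propagation (BP), a single coupled regular ensemble of large degree decodes close to capacity on all binary memoryless symmetric (BMS) channels [2], [3]. Decoding proceeds through a wave that starts at a seed of known bits and travels along the chain. The threshold tells us whether this wave moves, and its velocity tells us how many iterations are needed.

Much less is known about the velocity than about the threshold. For scalar systems such as the binary erasure channel (BEC), waves are constructed in [4], and their velocity is bounded in [4], [5]. For general BMS channels, El-Khatib and Macris [6] assume that a soliton forms and express its velocity as an energy gap divided by an integral over its shape. The shape has to be computed numerically for each channel.

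It is also known from numerical work that non-uniform coupling windows can accelerate the wave [7]–[9]. In [9] the window is optimized on the BEC and then used on the Gaussian channel, although the simulations of [5] show different velocities on channels of equal capacity. We therefore ask: *for which windows is the velocity, like the threshold, asymptotically the same on all channels of a given capacity?*

In the first part of this work we answer this question for $(\ell,r)$-regular ensembles of large degree and log-concave windows. The answer depends only on the left edge of the window. If the edge is soft, in a sense defined in Section III, the shape of the wave drops out and

$$v\sim\sigma(1/\ell)\,\ln\frac{1-R}{h}$$

on every BMS channel of entropy $h<1-R$. Here $R=1-\ell/r$, and $\sigma$ is an explicit function of the window. If the edge is not soft, there is a rate at which the BEC and the binary symmetric channel (BSC) of equal capacity have velocities whose ratio does not tend to one. We know of no earlier formula for the velocity on general BMS channels that is free of the unknown shape.

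In the second part we ask which window of a given width is fastest. Near capacity, and in a suitable range of large degrees, an explicit window gains a factor of order $\ell$ over the uniform one. No window does better by more than a constant factor.

The proofs use comparison profiles obtained by iterating in a moving frame, a method due to Weinberger [11]. To these profiles we apply two entropy identities, which descend from the area identities of [4] and the shift arguments of [3], [6]. The main new step is to read the two identities as the size and the power of a statistical test between the window and its translate. Exponential profiles have appeared before for other purposes, as coupling windows in anytime codes [10] and as power allocations in superposition codes [12].

Section II introduces the setting and Section III states the main results, which are derived in Section IV. Section V treats specific windows, Section VI treats the fastest windows, and Section VII concludes.

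## II. Preliminaries

Let $\mathcal X$ be the set of symmetric probability measures of a log-likelihood variable $\alpha$. We write $\circledast$ and $\boxtimes$ for the variable-node and check-node convolutions, and $\Delta_\infty$ for perfect knowledge. The relation $\mathtt a\preceq\mathtt b$ means that $\mathtt b$ is degraded with respect to $\mathtt a$. We use the functionals

$$H(\mathtt a)=\int\log_2(1+e^{-\alpha})\,d\mathtt a,\qquad B(\mathtt a)=\int e^{-\alpha/2}\,d\mathtt a,\qquad M_k(\mathtt a)=\int\tanh^{2k}(\alpha/2)\,d\mathtt a,$$

and $N_k=1-M_k$, for $k\ge1$. The following facts are standard [13, Ch. 4], [3, Sec. II].

- Under convergence of all the $M_k$, the space $\mathcal X$ is compact and metrizable, and $H$, $B$, $\circledast$, $\boxtimes$ are continuous.
- The order $\preceq$ is closed and is preserved by convolutions and mixtures. Monotone sequences converge. The functionals $N_k$, $H$, $B$ are nondecreasing for this order.
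- $M_k$ is multiplicative under $\boxtimes$. The functional $B$ is multiplicative under $\circledast$ and subadditive under $\boxtimes$.
- We have $N_1\le N_k\le kN_1$ and $N_1\le H\le B\le\sqrt{N_1}$.

The weights $\gamma_k=1/(2k(2k-1)\ln2)$ sum to one. The series expansion of the entropy and the duality rule give

$$H(\mathtt a)=\sum_k\gamma_kN_k(\mathtt a),\qquad H(\mathtt a\circledast\mathtt b)=\sum_k\gamma_kN_k(\mathtt a)N_k(\mathtt b).\tag{1}$$

The channel is $\mathtt c\in\mathcal X$, with entropy $h=H(\mathtt c)\in(0,1)$. From (1) and the properties of $B$,

$$h\,N_1(\mathtt y)^n\le H(\mathtt c\circledast\mathtt y^{\circledast n})\le B(\mathtt c)\,N_1(\mathtt y)^{n/2}.\tag{2}$$

### A. Single System

Consider the $(\ell,r)$-regular ensemble with $r>\ell\ge3$ and rate $R=1-\ell/r$. We assume throughout that the rate is below capacity, and set

$$\delta=1-R-h>0,\qquad \Lambda=\ln\frac{1-R}{h}.$$

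The letters $c,C$ denote positive constants that depend only on $h$. "Large $\ell$" means larger than such a constant.

The density evolution (DE) map is $T_s\mathtt x=\mathtt c\circledast(\mathtt x^{\boxtimes(r-1)})^{\circledast(\ell-1)}$. Since $B(T_s\mathtt x)\le(rB(\mathtt x))^{\ell-1}$,

$$B(\mathtt x)\le\frac1{2r^2}\quad\Longrightarrow\quad B(T_s\mathtt x)\le\tfrac12B(\mathtt x).\tag{3}$$

Using (1), the potential of [3], [6] can be written as

$$W_s(\mathtt x)=\frac1r\sum_k\gamma_k\psi(N_k(\mathtt x))-\frac1\ell G(\mathtt x),\tag{4}$$

where

$$\psi(a)=1-(1-a)^{r-1}\big(1+(r-1)a\big),\qquad G(\mathtt x)=H\big(\mathtt c\circledast(\mathtt x^{\boxtimes(r-1)})^{\circledast\ell}\big).$$

The function $\psi$ increases from $0$ to $1$, with $\psi'(a)=r(r-1)a(1-a)^{r-2}$. Let $\mathcal F$ be the set of fixed points of $T_s$ other than $\Delta_\infty$. On $\mathcal F$ we have $0<G(\mathtt x)\le H(\mathtt x)\le h$.

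**Lemma 1.** *For large $\ell$, every $\mathtt x\in\mathcal F$ satisfies*

$$\psi(N_1(\mathtt x))\ge1-\sqrt{\frac{8\ln r}{\ell-3}},\qquad \ell\,W_s(\mathtt x)\ge\delta-2e^{-\ell h^2/8}.$$

*Proof.* Put $a=N_1(\mathtt x)>0$ and $b=(1-a)^{r-1}$. By (2),

$$a\le(1-b)^{(\ell-1)/2}\le ra\,e^{-b(\ell-3)/2},$$

so $b\le2\ln r/(\ell-3)$. Also $1-\psi(a)\le b(1+\ln(1/b))\le2\sqrt b$. This proves the first claim.

By (4), $\ell W_s(\mathtt x)\ge1-R-2\sqrt b-H(\mathtt x)$. If $H(\mathtt x)\le h/2$, this is at least $\delta$ for large $\ell$, because $r<\ell/h$. Otherwise $a\ge h^2/4$, and so $b\le e^{-\ell h^2/4}$. ∎

### B. Spatially Coupled System

A *window* is a bounded probability density $\omega$ on $\mathbb R$. We denote its distribution function by $\Omega$, and set $\Omega^{-1}(p)=\inf\{s:\Omega(s)\ge p\}$.

At coupling scale $w$, an edge leaving a variable node at position $i\in\mathbb Z$ goes to a check node at position $i+j$ with probability $\nu_j=\Omega((j+1)/w)-\Omega(j/w)$. The variable-node output distributions obey

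$$\mathtt u^{(t+1)}_i=\mathtt c\circledast\Big(\sum_j\nu_j\Big(\sum_m\nu_m\mathtt u^{(t)}_{i+j-m}\Big)^{\boxtimes(r-1)}\Big)^{\circledast(\ell-1)},\qquad i\ge1.\tag{5}$$

The seed is $\mathtt u_i^{(t)}=\Delta_\infty$ for $i\le0$, and the initial condition is $\mathtt u_i^{(0)}=\mathtt c$ for $i\ge1$. The uniform density on $[0,1]$ gives the coupling studied in [6].

### C. A Heuristic Observation

The following calculation motivates the results and is not used in the proofs. Take the BEC and $\omega(s)=\frac12e^{-|s|}$, and let $z=i/w$. For large degrees, a check node is useful only if it lies well to the left of the undecoded bits. Hence only the left tail $\frac12e^{s}$ of the window matters.

The erasure profile then has the form $h\exp(-Ae^{-z})$. A check node at $z$ is useful with probability about $\exp(-rhe^{z}/(2A))$. After one iteration $A$ is replaced by

$$\frac\ell2\int e^z\exp\Big(-\frac{rhe^z}{2A}\Big)dz=\frac{\ell}{rh}A.$$

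So the profile advances by $\Lambda$. On other channels we have no such explicit profile, but the displacement turns out to be the same.

## III. Continuum Limit and Main Results

### A. Continuum Limit

A *profile* is a nondecreasing map $\mathtt U:\mathbb R\to\mathcal X$. To it we associate the profiles

$$\mathtt X(z)=\int\omega(s)\mathtt U(z-s)\,ds,\quad \mathtt Y(z)=\int\omega(s)\mathtt X(z+s)^{\boxtimes(r-1)}ds,\quad T\mathtt U(z)=\mathtt c\circledast\mathtt Y(z)^{\circledast(\ell-1)}.\tag{6}$$

The operator $T$ preserves order, commutes with translations, and is continuous under pointwise convergence. Moreover $T\mathtt U\preceq\mathtt c$ and $T\mathtt U(\pm\infty)=T_s\mathtt U(\pm\infty)$.

Continuum DE is defined by $\mathtt u_t(z)=\Delta_\infty$ for $z\le0$, and by $\mathtt u_0(z)=\mathtt c$ and $\mathtt u_{t+1}(z)=T\mathtt u_t(z)$ for $z>0$. Its lower and upper velocities are

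$$v_-=\sup\{v\ge0:\lim_tH(\mathtt u_t(vt))=0\},\qquad v_+=\inf\{v\ge0:\liminf_tH(\mathtt u_t(vt))>0\}.\tag{7}$$

Always $v_-\le v_+$. If a soliton forms as postulated in [6], both equal its velocity. A statement about $v_\pm$ is a statement about both numbers.

The corresponding velocities of (5), divided by $w$, differ from $v_\pm$ by at most $1/w$. To see this, set $\mathtt u_t^w(z)=\mathtt u^{(t)}_{\lceil wz\rceil}$. This profile evolves by (6) with the shifts $s$ rounded to $\lfloor ws\rfloor/w$. On profiles, the rounded operator lies between $T\mathtt U(z-1/w)$ and $T\mathtt U(z+1/w)$. Induction gives $\mathtt u_t(z-t/w)\preceq\mathtt u^w_t(z)\preceq\mathtt u_t(z+t/w)$.

### B. Statement of Main Results

For a log-concave window, define the *edge scale*

$$\sigma(p)=\frac{p}{\omega(\Omega^{-1}(p))},\qquad0<p<1.\tag{8}$$

Since $\Omega$ is log-concave as well, $\sigma$ is nondecreasing, and the tangent line to $\ln\Omega$ gives

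$$\Omega(\Omega^{-1}(p)+s)\le p\,e^{s/\sigma(p)},\qquad s\in\mathbb R.\tag{9}$$

We call the window *soft* if $\sigma(2p)/\sigma(p)\to1$ as $p\to0$.

Our first result holds at all degrees.

**Theorem 1 (Quantile bound).** *Let $\omega$ be log-concave. Suppose that $\mathcal F\neq\emptyset$ and that $\varrho=\inf_{\mathcal F}W_s/G$ is positive. Then*

$$v_-\ge\Omega^{-1}\Big(\frac1\ell+\varrho\Big)-\Omega^{-1}\Big(\frac1\ell\Big)\ge\sigma(1/\ell)\ln(1+\ell\varrho).\tag{10}$$

For large degrees there is a matching upper bound.

**Theorem 2 (Velocity on general BMS channels).** *There are $c,K_0>0$, depending only on $h$, with the following property. For every log-concave window, every BMS channel of entropy $h<1-R$, and every $K$ with $K_0\le K<\ell$,*

$$\sigma(1/\ell)\big(\Lambda-e^{-c\ell}\big)\le v_-\le v_+\le\big(1+e^{-c\sqrt K}\big)\,\sigma(K/\ell)\big(\Lambda+e^{-c\ell}\big).\tag{11}$$

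The next theorem answers the question of the introduction.

**Theorem 3 (Criterion for universality).** *Fix a log-concave window.*

*(a) If it is soft, then for fixed $R$ and $h<1-R$, as $\ell\to\infty$,*

$$v_\pm=(1+o(1))\,\sigma(1/\ell)\ln\frac{1-R}{h},\tag{12}$$

*uniformly over BMS channels of entropy $h$.*

*(b) If it is not soft, there is an integer $n\ge2$ such that, for the $(\ell,n\ell)$-regular ensembles and channels of entropy $h=1/(2n)$,*

$$\limsup_{\ell\to\infty}\frac{v_-(\mathrm{BSC})}{v_+(\mathrm{BEC})}>1.$$

For the uniform window, (10) reads $v_-\ge\varrho$. On the BEC this has the form of the lower bound of [4], as quoted in [5, Thm. 3]. None of the theorems assumes anything about the number of DE fixed points. Also, (11) remains informative when $\delta$ is exponentially small in $\ell$.

## IV. Derivation of the Velocity Formula for BMS Channels

We first replace the soliton by profiles whose existence can be proved. We then derive two exact identities, and use them to bound the velocity from each side.

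### A. Comparison Profiles

Write $T_v\mathtt U(z)=T\mathtt U(z+v)$. A profile is a *subsolution* at velocity $v$ if $\mathtt U\preceq T_v\mathtt U$, and a *supersolution* if $T_v\mathtt U\preceq\mathtt U$. The following lemma is proved in Appendix A.

**Lemma 2.** *Let $\omega$ be any window.*

*(a) If $v>v_-$, there is a subsolution with $\mathtt U(-\infty)=\Delta_\infty$ and $\mathtt U(+\infty)\ne\Delta_\infty$.*

*(b) If $\ell$ is large and $0<v<v_+$, there is a supersolution with $H(\mathtt U(z))\le h/2$ for $z<0$ and $H(\mathtt U(z))\ge h/2$ for $z>0$. On the BEC its values are erasure distributions.*

### B. Two Entropy Identities

Fix a profile $\mathtt U$ and put $\mathtt V=T_v\mathtt U$. With $\mathtt X,\mathtt Y$ as in (6), let

$$\xi_k(z)=N_k(\mathtt X(z)),\qquad b_k=(1-\xi_k)^{r-1},\qquad \eta_k(z)=M_k(\mathtt Y(z))=\int\omega(s)b_k(z+s)\,ds.$$

All these functions are Lipschitz with constant $r\|\omega\|_\infty$. Each $b_k$ is nonincreasing, and $b_k\le b_1$. Let $\beta_k=-db_k$, a positive measure of mass at most one. For $\mathtt A\in\{\mathtt U,\mathtt V\}$ define

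$$F_k^{\mathtt A}(s)=\int N_k(\mathtt A(z-s))\,d\beta_k(z),\qquad F^{\mathtt A}=\sum_k\gamma_kF_k^{\mathtt A}.$$

These functions of $s$ are nonincreasing and take values in $[0,1]$.

**Lemma 3.** *For any window and any profile,*

$$r\int\omega(s)F_k^{\mathtt U}(s)\,ds=\psi\big(N_k(\mathtt U(+\infty))\big)-\psi\big(N_k(\mathtt U(-\infty))\big),\tag{13}$$

$$\ell\int\omega(s-v)F^{\mathtt V}(s)\,ds=G(\mathtt U(+\infty))-G(\mathtt U(-\infty)).\tag{14}$$

*Proof.* By Fubini's theorem, the left side of (13) is $r\int\xi_k\,d\beta_k=\int\psi'(\xi_k)\xi_k'\,dz$. This gives (13).

For (14), let $g(z)=H(\mathtt c\circledast\mathtt Y(z)^{\circledast\ell})$. Changing one factor at a time and using (1),

$$g(z')-g(z)=\sum_{j=0}^{\ell-1}\sum_k\gamma_kN_k\big(\mathtt c\circledast\mathtt Y(z)^{\circledast j}\circledast\mathtt Y(z')^{\circledast(\ell-1-j)}\big)\big(\eta_k(z)-\eta_k(z')\big).$$

Thus $g$ is Lipschitz. By dominated convergence,

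$$g'(z)=-\ell\sum_k\gamma_kN_k(\mathtt V(z-v))\int\omega(s)b_k'(z+s)\,ds.$$

The integral over $z$ is $\ell\int\omega(s)F^{\mathtt V}(s+v)\,ds$. Since $g(\pm\infty)=G(\mathtt U(\pm\infty))$, this proves (14). ∎

For a soliton we have $\mathtt U=\mathtt V$, and the two identities show that the energy gap equals $\int\omega(s)[F^{\mathtt U}(s)-F^{\mathtt U}(s+v)]\,ds$. Linearizing this in $v$ leads to the formula of [6]. We keep the identities separate instead. Where $\omega(s)\propto e^s$, the two integrands differ by the factor $e^{-v}$, whatever the profile may be.

### C. The Lower Bound

**Lemma 4.** *Let $\omega$ be any window and $v>v_-$. There are $\mathtt x\in\mathcal F$ and functions $F_k\ge0$ such that, with $F=\sum_k\gamma_kF_k$ and an absolute constant $C_0$,*

$$F_k\le N_k(\mathtt c),\qquad F\le G(\mathtt x),\tag{15}$$

$$\int\omega F_k=\frac{\psi(N_k(\mathtt x))}r,\qquad\int\omega(s-v)F(s)\,ds\le\frac{G(\mathtt x)}\ell,\tag{16}$$

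$$F(s)\le C_0\big(1+\ell\,\Omega(s-v)\big)^{-3/2}.\tag{17}$$

*Proof.* Let $\mathtt U$ be a subsolution with $\mathtt U(-\infty)=\Delta_\infty$. Put $\mathtt x=\mathtt U(+\infty)$ and $F_k=F_k^{\mathtt U}$. The mass of $\beta_k$ is $N_k(\mathtt x^{\boxtimes(r-1)})$, so

$$F_k\le F_k^{\mathtt V}\le N_k(T_s\mathtt x)\,N_k(\mathtt x^{\boxtimes(r-1)}).$$

This gives (15) by (1), and (16) by Lemma 3. The bound (17), which is needed only in Section VI, is proved in Appendix B.

It remains to make $\mathtt x$ a fixed point. Take $\mathtt U$ from Lemma 2(a). Each $T_v^j\mathtt U$ is a subsolution with left limit $\Delta_\infty$, and the right limits $T_s^j\mathtt U(+\infty)$ increase to a point of $\mathcal F$. By Helly's selection theorem, the associated monotone functions $F_k$ converge pointwise along a common subsequence. The relations (15)–(17) pass to the limit. ∎

We now use the Neyman–Pearson lemma in the following form. If $\omega$ is log-concave, $v\ge0$, $0\le f\le1$ and $0<p<1$, then

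$$\int\omega(s-v)f(s)\,ds\le p\quad\Longrightarrow\quad\int\omega f\le\Omega(\Omega^{-1}(p)+v).\tag{18}$$

Indeed, put $s_1=\Omega^{-1}(p)+v$ and $\kappa=\omega(s_1)/\omega(s_1-v)$. Log-concavity gives $(\mathbf 1_{s<s_1}-f(s))(\omega(s)-\kappa\,\omega(s-v))\ge0$ for all $s$. Integrating yields (18).

*Proof of Theorem 1.* Let $v>v_-$, and apply (18) to $f=F/G(\mathtt x)$ with $p=1/\ell$. By (4) and (16),

$$\frac1\ell+\varrho\le\int\omega f\le\Omega(\Omega^{-1}(1/\ell)+v).$$

Let $v\downarrow v_-$. The second inequality in (10) follows from (9). ∎

The lower bound in (11) follows. Put $\epsilon=2e^{-\ell h^2/8}$. If $\delta>\epsilon$, Lemma 1 gives $\ell\varrho\ge(\delta-\epsilon)/h$, and hence $v_-\ge\sigma(1/\ell)(\Lambda-\epsilon/h)$. The same inequality is trivial if $\delta\le\epsilon$, because then $\Lambda\le\epsilon/h$. It also holds if $\mathcal F$ is empty, because Lemma 4 then forces $v_-=\infty$.

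### D. The Upper Bound

Let $\ell$ be large and $0<v<v_+$. Take $\mathtt U$ from Lemma 2(b) and write $F=F^{\mathtt V}$, so that $F\le F^{\mathtt U}$. We will show that $F(s)$ is negligible once $\ell\Omega(s)$ is large.

Let $\tau\in(0,1]$ satisfy $(r-1)N_1(\mathtt U(z))\ge\tau\ell$ for all $z>0$. The value $\tau=h^2/4$ is always admissible. Then $(r-1)\xi_1(z)\ge\tau\ell\Omega(z)$, so

$$b_k(z)\le b_1(z)\le e^{-\tau\ell\Omega(z)}.\tag{19}$$

Next we locate a point where the check nodes are useful. For $z<0$, (2) gives

$$h/2\ge H(\mathtt V(z))\ge h\big(1-\ell\,\eta_1(z+v)\big).$$

Letting $z\uparrow0$, we get $\int\omega(s)b_1(s+v)\,ds\ge1/(2\ell)$. Put $s_0=\Omega^{-1}(1/(4\ell))$. The range $s<s_0$ contributes at most $1/(4\ell)$ to this integral. For $s\ge s_0$, monotonicity and (19) give $b_1(s+v)\le\sqrt{b_1(s_0+v)}\,e^{-\tau\ell\Omega(s)/2}$. This range therefore contributes at most $2\sqrt{b_1(s_0+v)}/(\tau\ell)$. We conclude that

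$$b_1(s_0+v)\ge\tau^2/64.\tag{20}$$

It follows that $\eta_1(z+v)\ge\tau^2\Omega(s_0-z)/64$. By (2) and $(\ell-1)/2\ge\ell/3$,

$$H(\mathtt V(z))\le B(\mathtt c)\exp\big(-\tau^2\ell\,\Omega(s_0-z)/192\big).\tag{21}$$

In particular $G(\mathtt U(-\infty))\le H(\mathtt V(-\infty))\le e^{-\tau^2\ell/192}$. Also $G(\mathtt U(+\infty))\ge h-\ell e^{-\tau\ell}$, by (2) and (19). Lemma 3 now gives

$$\ell\int\omega F\le1-R,\qquad\ell\int\omega(s-v)F(s)\,ds\ge h':=h-\ell e^{-\tau\ell}-e^{-\tau^2\ell/192}.\tag{22}$$

So far the window was arbitrary. Assume now that it is log-concave. Split the integral defining $F(s)$ at $z_1=(s+s_0)/2$. This gives

$$F(s)\le H(\mathtt V(z_1-s))+h\,b_1(z_1).$$

We have $s_0-(z_1-s)=z_1$, and log-concavity of $\Omega$ gives $\ell\Omega(z_1)\ge\frac12\sqrt{\ell\Omega(s)}$. Hence (19) and (21) imply

$$F(s)\le2B(\mathtt c)\exp\big(-\tau^2\sqrt{\ell\Omega(s)}/384\big).\tag{23}$$

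Let $s_K=\Omega^{-1}(K/\ell)$, and write $F=f_1+f_2$ with $f_2=\min\{F,F(s_K)\}$. Both parts are nonincreasing. By (23),

$$\ell\int\omega f_2\le B(\mathtt c)E_\tau(K),\qquad E_\tau(K):=2\int_0^\infty e^{-\tau^2\sqrt{\max\{y,K\}}/384}\,dy.$$

Since $f_2$ is nonincreasing, $\int\omega(s-v)f_2(s)\,ds\le\int\omega f_2$.

The function $f_1$ vanishes on $[s_K,\infty)$. It is therefore a positive mixture of indicators of half-lines with right endpoint $d\le s_K$. For such $d$, (9) gives $\Omega(d-v)\le\lambda\Omega(d)$, where $\lambda=e^{-v/\sigma(K/\ell)}$. Hence $\int\omega(s-v)f_1(s)\,ds\le\lambda\int\omega f_1$.

Inserting these estimates in (22), we obtain

$$h'\le\lambda(1-R)+(1-\lambda)B(\mathtt c)E_\tau(K).$$

Suppose that $B(\mathtt c)E_\tau(K)<h'$. We solve for $\lambda$, use $\ln(1+ax)\le a\ln(1+x)$ for $a\ge1$ and $x\ge0$, and let $v\uparrow v_+$. The result is

$$v_+\le\sigma(K/\ell)\,\frac{h'}{h'-B(\mathtt c)E_\tau(K)}\,\ln\frac{1-R}{h'}.\tag{24}$$

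With $\tau=h^2/4$ we have $h-h'\le Ce^{-c\ell}$ and $E_\tau(K)\le Ce^{-c\sqrt K}$. Decreasing $c$ and taking $K_0$ large completes the proof of Theorem 2. ∎

### E. Final Steps: Proof of Theorem 3

For a soft window, $\sigma(K/\ell)/\sigma(1/\ell)\to1$ for each fixed $K$. Part (a) follows from (11) by letting $\ell\to\infty$ and then $K\to\infty$.

For (b), there are $\epsilon_0>0$ and $p_j\to0$ with $\sigma(2p_j)\ge(1+\epsilon_0)\sigma(p_j)$. We show that the two channels probe $\sigma$ at different levels. Fix a small $\epsilon>0$ and choose, in this order:

1. $K\ge1$ with $E_{1/8}(K)\le\epsilon$;
2. $m$ with $\sum_{k\le m}\gamma_k\ge1-\epsilon$;
3. $n\ge2$ such that the BSC of entropy $h=1/(2n)$ satisfies $mN_1(\mathtt c)\le h/(4K)$.

The last choice is possible because a BSC with crossover probability $q\to0$ has $N_1(\mathtt c)=4q(1-q)=o(h)$. Set $r=n\ell$, so that $rh=\ell/2$ and $\Lambda=\ln2$.

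For erasure distributions $N_1=H=B$. On the BEC the value $\tau=1/8$ is therefore admissible, and $B(\mathtt c)=h$. By (24), as $\ell\to\infty$,

$$v_+(\mathrm{BEC})\le\sigma(K/\ell)\Big(\frac{\ln2}{1-\epsilon}+o(1)\Big).$$

On the BSC, let $v>v_-$ and take $F_k$ from Lemma 4. By (15) and the choice of $n$, the function $f=(4K/h)\sum_{k\le m}\gamma_kF_k$ takes values in $[0,1]$. By (16) and Lemma 1,

$$\int\omega(s-v)f(s)\,ds\le\frac{4K}\ell,\qquad\int\omega f\ge\frac{8K}\ell\big(1-\epsilon-o(1)\big).$$

Now (18) and (9) give

$$v_-(\mathrm{BSC})\ge\sigma(4K/\ell)\big(\ln(2-2\epsilon)-o(1)\big).$$

Along $\ell_j=\lceil K/p_j\rceil$ we have $K/\ell_j\le p_j$ and $4K/\ell_j\ge2p_j$. The limit superior in (b) is thus at least $(1+\epsilon_0)(1-\epsilon)\log_2(2-2\epsilon)$. This exceeds one for small $\epsilon$. ∎

## V. Applications to Specific Windows

For $\omega(s)=\frac12e^{-|s|}$ we have $\sigma(p)=1$ for all $p\le1/2$. Taking $K=\ell/2$ in (11) gives

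$$v_\pm=\ln\frac{1-R}{h}+O\big(e^{-c\sqrt\ell}\big)$$

on every BMS channel of entropy $h<1-R$. The prediction of Section II-C is thus valid well beyond the BEC.

Table I lists further log-concave windows. The second column follows from (8) and elementary tail asymptotics. The other columns follow from Theorems 2 and 3.

**Table I.** Velocity as $\ell\to\infty$ at fixed $R$ and $h$.

| Window | $\sigma(p)$ as $p\to0$ | $v_\pm$ | Universal at all rates |
|---|---|---|---|
| $\frac12e^{-\lvert s\rvert}$ | $1$ | $\sim\Lambda$ | yes |
| Standard Gaussian | $\sim(2\ln(1/p))^{-1/2}$ | $\sim\Lambda/\sqrt{2\ln\ell}$ | yes |
| Bump $\propto e^{-1/(s(1-s))}$ on $[0,1]$ | $\sim(\ln(1/p))^{-2}$ | $\sim\Lambda/\ln^2\ell$ | yes |
| Triangular on $[0,1]$ | $\sqrt{p/8}$ | $\Theta(\ell^{-1/2})$ | no |
| Uniform on $[0,1]$ | $p$ | $\Theta(\ell^{-1})$ | no |

The third row shows that universality does not require unbounded support. At equal width, the bump window is also faster than the uniform one by a factor of order $\ell/\ln^2\ell$.

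## VI. Application to the Fastest Window of a Given Width

We now consider windows supported in $[0,1]$ and allow them to depend on $\ell$.

**Theorem 4.** *The following statements hold uniformly over BMS channels of entropy $h<1-R$.*

*(a) Fix $R$ and $h$ and let $\ell\to\infty$. Every log-concave window on $[0,1]$ has $v_+\le(1+o(1))\Lambda/\ln\ell$. The window $\omega(s)\propto(\ell\ln\ell)^s$ on $[0,1]$ has $v_\pm\sim\Lambda/\ln\ell$.*

*(b) There are $c,C>0$, depending only on $h$, such that the following holds for large $\ell$ and $e^{-c\ell}\le\delta\le\ell^{-1/4}$. Every window on $[0,1]$ has $v_+\le C\delta$. The window*

$$\omega(s)=\frac{4}{\ell(1-s)^5},\qquad0\le s\le s_*:=1-(\ell+1)^{-1/4},\tag{25}$$

*has $v_-\ge c\delta$. The uniform window has $c\delta/\ell\le v_\pm\le C\delta/\ell$.*

For degrees of order $\ln(1/\delta)$ in this range, the window (25) thus improves the velocity from order $\delta/\ln(1/\delta)$ to the optimal order $\delta$.

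### A. Log-Concave Windows

For a log-concave window on $[0,1]$, (9) with $s=1$ gives $\sigma(p)\le1/\ln(1/p)$. The upper bound in (a) follows from (11) with $K=\ln\ell$.

For $\omega(s)\propto e^{\mu s}$ on $[0,1]$ we have $1/\sigma(1/\ell)=\mu\big(1+\ell/(e^\mu-1)\big)$. When $e^\mu=\ell\ln\ell$, this is asymptotic to $\ln\ell$. The lower bound in (11) completes the proof of (a).

The claim in (b) about the uniform window is (11) with $\sigma(p)=p$ and $K=K_0$, since $\delta\le\Lambda\le\delta/h$. Here and below, the constant in the condition $\delta\ge e^{-c\ell}$ is taken so small that all exponentially small error terms are $o(\delta)$.

### B. The Speed Limit

Let $\omega$ be any window on $[0,1]$ and let $0<v<v_+$. We use (19), (20) and (22) with $\tau=h^2/4$. They did not require log-concavity.

We have $s_0\ge0$ and $b_1(1)\le e^{-\tau\ell}$. For large $\ell$, (20) therefore implies $v<1$ and $\beta_1([0,1])\ge m_0:=\tau^2/128$.

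By (22), $F^{\mathtt V}\le F^{\mathtt U}$, (13) and the monotonicity of $\xi_k$,

$$h'\le\ell\sum_k\gamma_k\int\xi_k(z-v)\,d\beta_k(z)\le1-R-\ell\gamma_1\int\big(\xi_1(z)-\xi_1(z-v)\big)\,d\beta_1(z).$$

Since $b_1=(1-\xi_1)^{r-1}$, we have $r(\xi_1(z)-\xi_1(z-v))\ge\beta_1([z-v,z])$. Divide $[0,1]$ into at most $2/v$ intervals $I_j$ of length at most $v$. By symmetry and the Cauchy–Schwarz inequality,

$$\int\beta_1([z-v,z])\,d\beta_1(z)\ge\frac12\sum_j\beta_1(I_j)^2\ge\frac{m_0^2v}4.$$

Hence $(1-R)\gamma_1m_0^2v/4\le1-R-h'\le2\delta$. This proves $v_+\le C\delta$.

### C. A Window That Attains the Limit

For the window (25) we have $1+\ell\Omega(s)=(1-s)^{-4}$ on $[0,s_*]$. If $v_-\ge(\ell+1)^{-1/4}$, then $v_-\ge\delta/2$ and we are done. Otherwise take $v_-<v\le(\ell+1)^{-1/4}$, which is at most $1/2$ for large $\ell$. Lemmas 1 and 4 give

$$\frac\delta2\le\ell\,W_s(\mathtt x)\le\int\ell\big(\omega(s)-\omega(s-v)\big)F(s)\,ds.$$

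The integrand is nonpositive outside $[0,s_*]$, and it is at most $128$ on $[0,v]$. On $[v,s_*]$ we have $v\le1-s$, so that, using (17),

$$\ell\big(\omega(s)-\omega(s-v)\big)\le\frac{20v}{(1-s)^6},\qquad F(s)\le C_0(1-s+v)^6\le64C_0(1-s)^6.$$

Thus $\delta/2\le(128+1280C_0)v$. Letting $v\downarrow v_-$ completes the proof of Theorem 4. ∎

## VII. Conclusion

For regular ensembles of large degree and log-concave windows, the left edge of the window decides whether the decoding velocity is universal. With a soft edge the velocity has the closed form (12), so a velocity computed on the BEC carries over asymptotically to every BMS channel of the same capacity.

All our results concern density evolution, and we have not optimized the constants. It would be useful to know how accurate (12) is at the degrees used in practice. We have not proved that $v_-=v_+$ at finite degree, since the arguments do not need it. We also leave open the best constant in Theorem 4(b).

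## Appendix A: Proof of Lemma 2

Every sequence of profiles has a pointwise convergent subsequence. This follows from Helly's theorem applied to each $N_k$, a diagonal argument, and the compactness of $\mathcal X$.

**(a)** Start from $\mathtt U_0=\mathtt u_0$. Define $\mathtt U_{n+1}=T_v\mathtt U_n$ on $z\le0$ and $\mathtt U_{n+1}=\mathtt c$ on $z>0$. By induction these are profiles, they increase with $n$, their left limit is $\Delta_\infty$, and $\mathtt u_n(z+nv)\preceq\mathtt U_n(z)$. Put

$$\theta=\min\{1/(2r^2),B(\mathtt c)/2\},\qquad z_n=\sup\{z:B(\mathtt U_n(z))\le\theta\}.$$

The numbers $z_n$ are finite and nonincreasing.

Suppose that they are bounded. The limit $\mathtt U_\infty=\lim_n\mathtt U_n$ satisfies $\mathtt U_\infty=T_v\mathtt U_\infty$ on $z\le0$. Its left limit is then a fixed point with $B\le\theta$, and so equals $\Delta_\infty$ by (3). For $0\le v'<v$ we get

$$H(\mathtt u_n(nv'))\le H\big(\mathtt U_\infty(n(v'-v))\big)\to0.$$

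This contradicts $v>v_-$. Hence $z_n\to-\infty$.

Let $\mathtt U$ be a subsequential limit of $\mathtt U_n(z_n+\cdot)$. Since $\mathtt U_n\preceq T_v\mathtt U_n$ on $z\le0$, it is a subsolution on all of $\mathbb R$. It satisfies $B(\mathtt U(z))\le\theta$ for $z<0$ and $B(\mathtt U(z))\ge\theta$ for $z>0$. Its left limit obeys $\mathtt x\preceq T_s\mathtt x$, and so equals $\Delta_\infty$ by (3).

**(b)** Start again from $\mathtt U_0=\mathtt u_0$. Now define $\mathtt U_{n+1}=\Delta_\infty$ on $z\le0$ and $\mathtt U_{n+1}=T_v\mathtt U_n$ on $z>0$. These profiles decrease with $n$, and $\mathtt U_n(z)\preceq\mathtt u_n(z+nv)$.

For large $\ell$, (2) shows that $H(\mathtt x)\ge h/2$ implies

$$H(T_s\mathtt x)\ge h\big(1-\ell e^{-\ell h^2/4}\big)>h/2.$$

Thus $H(\mathtt U_n(+\infty))>h/2$ for every $n$. The numbers $z_n=\inf\{z:H(\mathtt U_n(z))>h/2\}$ are therefore finite and nondecreasing.

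If they were bounded, every $v'>v$ would satisfy $\liminf_nH(\mathtt u_n(nv'))\ge h/2$. This contradicts $v<v_+$, so $z_n\to\infty$. Since $T_v\mathtt U_n\preceq\mathtt U_n$ on $z>0$, any subsequential limit of $\mathtt U_n(z_n+\cdot)$ is a supersolution with the required properties. Finally, the erasure distributions form a closed set that is preserved by all the operations used. ∎

## Appendix B: Derivation of Inequality (17)

Let $\mathtt U$ be a subsolution, fix $s$, and put $\phi=\ell\Omega(s-v)$. Since $F\le1$, we may assume $\phi\ge1$. For given $z$ and $k$, write $a=N_k(\mathtt U(z-s))$ and $b=b_k(z)$.

At the check nodes, $\xi_k(z)\ge\Omega(s)a$. Hence $b\le e^{-\phi a}$, and

$$a\le\phi^{-1}\ln(1/b)\le3\phi^{-1}b^{-1/3}.$$

At the variable nodes, $\eta_1(z-s+v)\ge\Omega(s-v)b_1(z)\ge\phi b/\ell$. By $\mathtt U\preceq\mathtt V$ and (2),

$$a\le kH(\mathtt V(z-s))\le ke^{-\phi b/3}.$$

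Take the geometric mean of these two bounds with weights $3/4$ and $1/4$, and integrate against $d\beta_k=-db_k$. We find

$$F_k^{\mathtt U}(s)\le k^{1/4}(3/\phi)^{3/4}\int_0^\infty b^{-1/4}e^{-\phi b/12}\,db=36^{3/4}\,\Gamma(3/4)\,k^{1/4}\phi^{-3/2}.$$

Since $\sum_k\gamma_kk^{1/4}<\infty$, this proves (17). ∎
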